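# Bilevel Total Variation Learning Problems as Linear Programs in the Joint Histogram: Fine-Mesh Limit and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the globally optimal value of the bilevel problem that learns one total variation weight per pixel, a nonconvex *Mathematical Program with Complementarity Constraints (MPCC)*. For one training pair we prove that, under mesh refinement, this value converges to that of an explicit linear program which depends only on the joint histogram of the noisy and the clean image. The linear program is a lower bound on every mesh, and the gap is $O(n^{-2/5})$ for $n\times n$ images of bounded variation. Duality yields a necessary and sufficient optimality system. If the histogram has a density, the learned images converge to a monotone pointwise function of the two intensities. The function space MPCC has the same limit value as its artificial diffusion vanishes. For any finite training set the fine-mesh limit still exists and is a convex function of the histogram, but already for two pairs it can differ from the function space value.

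**Key words.** Bilevel optimization, total variation, spatially dependent parameters, complementarity constraints, linear programming, optimal transport.

**AMS subject classifications.** 49J45, 90C33, 90C05, 68U10

## 1. Introduction

Bilevel learning of the parameters of variational denoising models was developed in [9, 15] and soon extended to parameters that vary in space [13, 19]. For total variation, M-stationarity conditions were obtained in [10]. De los Reyes [8] wrote the image gradient and the dual variable in polar coordinates with a common angle, which turns the problem into an MPCC. This led to S-stationarity conditions, second-order conditions and a function space formulation.

These results are local. They do not say how small the loss can be made, or what happens to the MPCC as the mesh is refined. Existence theory in function spaces restricts the weights, through regularity [13, 17, 19] or through a prescribed family of partitions [7], whereas the scale-dependent problem of [8, Section 3.1.2] has no such restriction. The closest earlier work on the images that a weight can produce is [12]. It treats one dimension, including the recovery of piecewise constant signals.

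In this paper we ask what the scale-dependent MPCC converges to. The question is suggested by the polar reformulation: with one weight per pixel, the weight can be identified with the dual radius, and only the common angle remains as a constraint. We show that in the limit this constraint reduces to one inequality per gray level. The problem becomes a linear program in the joint histogram of the data (Theorem 3.3 and Corollary 3.4). We then characterize its solutions (Theorem 4.1), compare it with the function space problem (Theorem 4.3) and treat training sets (Theorems 5.2 and 5.4).

Consequently, the best loss at high resolution contains no geometric information. It is unchanged if all images are scrambled by the same measure-preserving map. The linear program also gives a lower bound against which any computed stationary point can be tested.

Several ingredients have a history. The gray level inequalities are a form of complete accretivity [1], and their relation to monotone flows is in the spirit of Gale's theorem [11]. Thin stiff channels are known to create nonlocal effects, and Camar-Eddine and Seppecher [3] determined all limits of quadratic diffusion energies in dimension at least three. In the plane, channels cannot cross. We use instead the fact that planar graphs can be drawn with prescribed vertex positions [16]. The uniqueness argument is Brenier's [2], and linear programs of a similar shape occur in persuasion theory [14].

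The paper is organized as follows. Section 2 states the problem and the linear program. Section 3 compares their optimal values. Optimality conditions and the infinite-dimensional case are studied in Section 4, and general training sets in Section 5. Section 6 lists what remains open.

## 2. Problem Statement and Reformulation

Let $G_n=\{1,\dots,n\}^2$, with $n$ even. We identify images on $G_n$ with piecewise constant functions on $\Omega=(0,1)^2$. Integrals, areas $|\cdot|$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\Omega$, while $\|\cdot\|$ is the Euclidean norm. For a function $f$ on $\Omega$, the image of its pixel averages is $f_n$. The letters $C,c$ denote positive absolute constants.

### 2.1. Bilevel Total Variation

For $i\in\{1,\dots,n-1\}^2$, the *stencil* based at $i$ is $\{i,i+e_1,i+e_2\}$, and
$$(\mathbb Ku)_i=\big(u(i+e_1)-u(i),\;u(i+e_2)-u(i)\big),\qquad TV_\alpha(u)=\sum_i\alpha_i\|(\mathbb Ku)_i\|.$$
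Let $u(\alpha,f)$ be the minimizer of $\frac12\sum_x(u(x)-f(x))^2+TV_\alpha(u)$. The map $f\mapsto u(\alpha,f)$ is nonexpansive in $L^2$. By truncation, it preserves the range $[0,1]$.

Given a noisy image $f$ and a clean image $g$ with values in $[0,1]$, we consider
$$v(f,g)=\inf_{\alpha\ge0}\|u(\alpha,f)-g\|_2^2.\tag{2.1}$$
In the MPCC form [8, (2.7)], the constraints are
$$f-u=\mathbb K^\star q,\qquad (\mathbb Ku)_i=r_i[\cos\theta_i,\sin\theta_i]^\intercal,\qquad q_i=\delta_i[\cos\theta_i,\sin\theta_i]^\intercal,$$
$$\delta_i\ge0,\qquad 0\le r_i\perp(\alpha_i-\delta_i)\ge0.$$
The choice $\alpha=\delta$ always satisfies the last condition. Hence $u$ is *attainable*, meaning $u=u(\alpha,f)$ for some $\alpha\geq 0$, if and only if there is $q$ with
$$f-u=\mathbb K^\star q,\qquad q_i\in[0,\infty)\,(\mathbb Ku)_i\quad\text{whenever }(\mathbb Ku)_i\ne0.\tag{2.2}$$

We write $x\sim y$ for horizontally or vertically adjacent pixels.

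**Lemma 2.1.** *Let $u$ be attainable. Let $S\subset G_n$ be such that $x\in S$, $y\sim x$ and $u(y)\ge u(x)$ imply $y\in S$. Then $\int_S(f-u)\ge0$. Moreover, $\int_\Omega(f-u)=0$.*

*Proof.* We have $\sum_S(f-u)=\sum_i\langle q_i,(\mathbb K1_S)_i\rangle$, which vanishes for $S=G_n$. If exactly one of two adjacent pixels lies in $S$, then $u$ is strictly larger at that pixel. So each nonzero component of $(\mathbb K1_S)_i$ has the sign of the same component of $(\mathbb Ku)_i$. By (2.2), every term of the sum is nonnegative. ∎

### 2.2. The Linear Program

The *joint histogram* $\mu$ is the law of $(f,g)$ under Lebesgue measure on $\Omega$. A *plan* is a probability measure $\pi$ on $[0,1]^3$, with coordinates $(a,b,t)$, whose $(a,b)$-marginal is $\mu$. The coordinates stand for the noisy, clean and reconstructed intensities. Define
$$\mathcal L(\mu)=\min_\pi\int(t-b)^2\,d\pi\tag{2.3}$$
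subject to
$$\int(a-t)\,d\pi=0,\qquad\int_{\{t>s\}}(a-t)\,d\pi\ge0\quad\forall s.\tag{2.4}$$

Condition (2.4) is equivalent to
$$\int(a-t)h(t)\,d\pi\ge0\quad\text{for all nondecreasing }h:[0,1]\to\mathbb R,\tag{2.5}$$
and it suffices to test Lipschitz $h$. Indeed, Fubini's theorem gives (2.5) for such $h$, and every nondecreasing function is a bounded pointwise limit of nondecreasing Lipschitz ones.

The feasible set is therefore weakly compact. It contains the plan with $t=a$, so the minimum exists. By Lemma 2.1, the law of $(f,g,u)$ is feasible for every attainable $u$. Thus
$$\mathcal L(\mu)\le v(f,g)\quad\text{on every mesh.}\tag{2.6}$$

## 3. Optimal Values

We first record two properties of plans. We write $E$ for integration with respect to a plan.

**Lemma 3.1.** *Suppose that $|E(a-t)|\le\eta$ and $E[(a-t)1_{t>s}]\ge-\eta$ for all $s$. Then there is a nondecreasing $\sigma:[0,1]\to[0,1]$ such that the law of $(a,b,\sigma(t))$ is feasible and $E|\sigma(t)-t|\le3\eta$. In particular, the cost changes by at most $6\eta$.*

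*Proof.* Let $\bar a=Ea$ and $\eta'=\eta+E(a-t)\in[0,2\eta]$. Then
$$E(\bar a-t)_+-E(t-\bar a)_+=\eta'-\eta.$$
If $E(t-\bar a)_+\le\eta$, take $\sigma\equiv\bar a$.

Otherwise there are $0\le s_-<\bar a<s_+\le1$ with $E(t-s_+)_+=\eta$ and $E(s_--t)_+=\eta'$. Let $\sigma$ be the projection onto $[s_-,s_+]$. Then $E(a-\sigma(t))=0$ and $E|\sigma(t)-t|=\eta+\eta'$. For $s_-\le s<s_+$,
$$E[(a-\sigma(t))1_{\sigma(t)>s}]=E[(a-t)1_{t>s}]+\eta\ge0.$$
For all other $s$, the set $\{\sigma(t)>s\}$ is empty or everything. ∎

Let $\mu'$ be the histogram of a second pair $(f',g')$. Use at each point of $\Omega$ the same conditional law of $t$ for both pairs, and apply Lemma 3.1. This gives
$$|\mathcal L(\mu)-\mathcal L(\mu')|\le6\|f-f'\|_1+2\|g-g'\|_1.\tag{3.1}$$

**Lemma 3.2.** *For every integer $M\ge1$ there is a feasible plan in which $t$ takes at most $M$ values and whose cost is at most $\mathcal L(\mu)+2M^{-2}$.*

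*Proof.* Given a finite partition of $[0,1]$ into intervals, *pooling* replaces $t$ by its conditional mean $\bar t$ on each interval. Pooling preserves feasibility, by (2.5). It changes the cost by
$$2E[(t-\bar t)b]-E(t-\bar t)^2.\tag{3.2}$$

Pool an optimal plan finely enough that the cost increases by at most $M^{-2}$. Let $t_1<t_2<\dots$ be the resulting values, and put $b_j=E[b\mid t=t_j]$. If $b_j>b_{j+1}$, pooling these two values lowers the cost, by (3.2). After finitely many such steps, $b_j$ is nondecreasing.

Now divide $[0,2]$ into $M$ equal intervals, and pool the values for which $t_j+b_j$ lies in the same interval. In each group the ranges of $t_j$ and $b_j$ add up to at most $2/M$. Their covariance is thus at most $1/(4M^2)$, and (3.2) is at most $M^{-2}$. ∎

For images $f,g$ on $G_n$, we measure the variation between neighboring pixels by
$$\omega=\frac1n+\frac1{n^2}\sum_{x\sim y}\big(|f(x)-f(y)|+|g(x)-g(y)|\big).$$

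**Theorem 3.3.** *For all $f,g:G_n\to[0,1]$ with joint histogram $\mu$,*
$$\mathcal L(\mu)\le v(f,g)\le\mathcal L(\mu)+C\omega^{2/5}.$$

*Proof.* In view of (2.6), only the upper bound is needed. Put $M=\lfloor\omega^{-1/5}\rfloor$ and $L=M^3$, so that $n\ge M^5$. Since $v\le1$, we may assume that $M$ exceeds a large absolute constant.

Group the pixels into $2\times2$ *cells*, indexed by $\{1,\dots,n'\}^2$ with $n'=n/2$. Split $\{1,\dots,n'\}$ into intervals of lengths between $L$ and $2L$. Products of these intervals are *blocks*, and a row of blocks is a *strip*. By the discrete Poincaré inequality, the block averages $\bar f,\bar g$ satisfy
$$\|f-\bar f\|_1+\|g-\bar g\|_1\le CL\omega\le CM^{-2}.\tag{3.3}$$

*Step 1: one gray level per block.* Take the plan of Lemma 3.2, with values $t_1\le\dots\le t_M$, some possibly unused. It assigns to each pixel a probability vector on the labels $1,\dots,M$. Let $(\xi_{B,j})_j$ be the average of these vectors over the block $B$, and set
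$$s_j=\sum_B|B|\,\xi_{B,j}(\bar f_B-t_j).$$
By (3.3),
$$\Big|\sum_js_j\Big|\le\frac C{M^2},\qquad\sum_{t_j>s}s_j\ge-\frac C{M^2}\quad\forall s,\qquad\sum_{B,j}|B|\,\xi_{B,j}(t_j-\bar g_B)^2\le\mathcal L(\mu)+\frac C{M^2}.\tag{3.4}$$

Minimize the last sum over all arrays $\xi\ge0$ with $\sum_j\xi_{B,j}=1$ and the same $s_1,\dots,s_M$. At an optimal vertex, the number of nonzero entries exceeds the number of blocks by at most $M$. So all but $M$ blocks carry a single label $k(B)$. Label the others arbitrarily. Their total area is at most $M(4L/n)^2\le CM^{-2}$.

*Step 2: connecting equal labels.* In each strip choose $k:\{1,\dots,n'\}\to\{1,\dots,M\}$ with $|k(x+1)-k(x)|\le1$, equal to $k(B)$ on all but the last $M$ columns of each block $B$. Number the rows of a strip by $y=1,\dots,H$, upwards in odd strips and downwards in even strips. Using the median of three numbers, define on cells
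$$\lambda_0=\operatorname{med}\big(y-H+M,\;k(x),\;y\big),\qquad\lambda=\operatorname{med}\big(M+1-x,\;\lambda_0,\;n'+1-x\big).$$
We claim that each set $D_j=\{\lambda=j\}$ is connected through sides of cells.

In column $x$ of a strip, the set $\{\lambda_0=j\}$ is

- the row $y=j$, if $k(x)>j$;
- the interval $j\le y\le H-M+j$, if $k(x)=j$;
- the row $y=H-M+j$, if $k(x)<j$.

In consecutive columns these sets share a row, because $k$ changes by at most one. They therefore form a connected band along the strip.

The set $D_j$ consists of these bands over the columns $M+1-j\le x\le n'+1-j$, together with two kinds of vertical pieces. The cells with $\lambda_0>j$ in column $n'+1-j$ join the bands of strips that meet along their rows $y=H$. The cells with $\lambda_0<j$ in column $M+1-j$ join the bands of strips that meet along $y=1$. This proves the claim.

We need two more facts. First, $\lambda=k(B)$ on each block $B$, except on a set of total area at most $CM/L=CM^{-2}$. Second, $\lambda$ is the same in columns $M+1$ and $M+2$, and in the first strip it increases there from $1$ to $M$. Hence, for each $j<M$, column $M+1$ contains a *contact cell* of $D_j$ whose right neighbor lies in $D_j$ and whose upper neighbor lies in $D_{j+1}$.

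*Step 3: the image.* Let $D_j'$ be the union of the stencils contained in $D_j$. Each cell contains one stencil, which misses only its upper right pixel. Two adjacent cells contain a further stencil that meets the stencils of both. Therefore $D_j'$ is connected through its stencils, and

(∗) every function on $D_j'$ with zero sum equals $\mathbb K^\star q$ for some $q$ supported on the stencils contained in $D_j$.

Indeed, the kernel of the corresponding rows of $\mathbb K$, acting on functions on $D'_j$, consists of the constants.

A cell of $D_j$ lies entirely in $D_j'$ if its right neighbor is in $D_j$. Thus the complement of $D'=\bigcup_jD_j'$ has area at most $CM^{-2}$. By (3.3) and (3.4), the function equal to $t_j$ on $D_j'$ satisfies the hypothesis of Lemma 3.1 on $D'$, with normalized measure and $\eta=CM^{-2}$. Define
$$u=\sigma(t_j)\ \text{ on }D_j',\qquad u=f\ \text{ outside }D'.$$
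Then $\|u-g\|_2^2\le\mathcal L(\mu)+CM^{-2}$.

*Step 4: the dual variable.* Let $S_j$ be the sum of $f-u$ over $D'_{j+1}\cup\dots\cup D'_M$. Lemma 3.1 gives $S_0=0$, and $S_j\ge0$ whenever $\sigma(t_j)<\sigma(t_{j+1})$.

On the stencil $i$ based at the upper left pixel of the $j$-th contact cell,
$$(\mathbb Ku)_i=\big(0,\;\sigma(t_{j+1})-\sigma(t_j)\big).$$
Put $q_i=(0,S_j)$ there, which respects (2.2). These entries contribute $S_{j-1}-S_j$ to the sum of $\mathbb K^\star q$ over $D_j'$, and this equals the sum of $f-u$ over $D_j'$. By (∗), we can complete $q$ on stencils where $\mathbb Ku=0$ so that $f-u=\mathbb K^\star q$, with $q=0$ elsewhere. Hence $u$ is attainable. ∎

**Corollary 3.4.** *Let $f,g:\Omega\to[0,1]$ be measurable, with joint histogram $\mu$. Then $v(f_n,g_n)\to\mathcal L(\mu)$, with error $O(n^{-2/5})$ if $f,g\in BV(\Omega)$. In particular, $g$ is an $L^2$-limit of images $u(\alpha_n,f_n)$ if and only if*
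$$\int_\Omega(f-g)=0\qquad\text{and}\qquad\int_{\{g>s\}}(f-g)\ge0\quad\forall s.$$

*Proof.* Continuity of translations in $L^1$ gives $\omega\to0$. For $BV$ data, $\omega$, $\|f_n-f\|_1$ and $\|g_n-g\|_1$ are $O(1/n)$. Combine Theorem 3.3 with (3.1). Finally, $\mathcal L(\mu)=0$ exactly when the plan with $t=b$ is feasible. ∎

The convergence can be slower than first order even for very simple data.

**Proposition 3.5.** *There are piecewise affine $f,g$ with $\mathcal L(\mu)=0$ and $v(f_n,g_n)\ge cn^{-2/3}$ for all large $n$ divisible by $6$.*

*Proof.* Divide $\Omega$ into three equal vertical bands. Let $f=g=0$ on the middle one. On each of the outer bands $\Omega_1$ (left) and $\Omega_2$ (right), let $g$ increase linearly in $x_1$ from $\frac12$ to $\frac34$. Put $f=g+\frac14$ on $\Omega_1$ and $f=g-\frac14$ on $\Omega_2$. Then $\mathcal L(\mu)=0$.

Let $u$ be attainable and $\delta=\|u-g_n\|_2^2$. Some pixel column of the middle band contains at most $12\delta n$ pixels with $u>\frac12$. Their values cut $(\frac12,\frac34)$ into at most $12\delta n+1$ open intervals, of lengths $d_l$.

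Take $s<s'$ in one such interval. Let $S$ consist of the pixels with $u>s$ to the right of that column, and of all other pixels with $u>s'$. The column has no value in $[s,s']$, so Lemma 2.1 applies to $S$. With $A_k(s)=|\{u>s\}\cap\Omega_k|$, it gives
$$A_2(s)-A_1(s')\le4\sqrt\delta.$$
In $L^1(\frac12,\frac34)$, each $A_k$ is within $\sqrt\delta+1/n$ of the corresponding function for $g$, which is $1-\frac43s$. Choose $s'=s+d_l/2$, integrate over the lower half of each interval, and sum. We obtain
$$\sum_ld_l^2\le C(\sqrt\delta+1/n).$$
Since $\sum_ld_l=\frac14$, the Cauchy–Schwarz inequality yields $1\le C(\delta n+1)(\sqrt\delta+1/n)$. The claim follows. ∎

## 4. Optimality Conditions

The limit problem has an optimality system which is both necessary and sufficient. Its only multiplier is a monotone function of one variable.

**Theorem 4.1.** *For every $\mu$ there is a nondecreasing $h:[0,1]\to[-3,3]$ such that each optimal plan $\pi$ satisfies*
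$$t\in\operatorname*{arg\,min}_{s\in[0,1]}\big[(s-b)^2+2h(s)(s-a)\big]\quad\pi\text{-a.e.},\qquad\int(a-t)h(t)\,d\pi=0.\tag{4.1}$$
*Conversely, a feasible plan that satisfies (4.1) for some nondecreasing $h$ is optimal.*

*If $\mu$ has a density, the optimal plan is unique. It is given by $t=U(a,b)$, where $U$ is nondecreasing in each variable. If, moreover, $\mu$ is the histogram of $(f,g)$ and the weights $\alpha_n$ attain $v(f_n,g_n)$ up to $o(1)$, then*
$$u(\alpha_n,f_n)\to U(f,g)\quad\text{in }L^2(\Omega).$$

*Proof.* Let $\Phi_h(t;a,b)=(t-b)^2+2h(t)(t-a)$. For feasible $\pi$ and nondecreasing $h$, (2.5) gives
$$\int(t-b)^2d\pi\ge\int\Phi_h\,d\pi\ge\int\inf_s\Phi_h(s;a,b)\,d\mu=:d(h).\tag{4.2}$$
Both inequalities are equalities exactly when (4.1) holds. This proves the converse statement. For the first statement it suffices to find $h$ with $d(h)\ge\mathcal L(\mu)$.

Let $\mathcal H_0$ be the set of continuous nondecreasing $h$ with $|h|\le3$. For an arbitrary plan, let $\eta$ be the least number admissible in Lemma 3.1. Testing with $h=\pm3$ and with approximations of $3\cdot1_{t>s}$, we get
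$$\sup_{h\in\mathcal H_0}\int\Phi_h\,d\pi\ge\int(t-b)^2d\pi+6\eta\ge\mathcal L(\mu).$$
The set of plans is convex and weakly compact, and the integral is affine and continuous in each of $\pi$ and $h$. Sion's minimax theorem [18] therefore yields $\sup_{\mathcal H_0}d\ge\mathcal L(\mu)$.

By Helly's selection theorem, a maximizing sequence $h_k$ has a pointwise convergent subsequence, with limit $h$. Along it, $\inf_s\Phi_h\ge\limsup_k\inf_s\Phi_{h_k}$. Fatou's lemma gives $d(h)\ge\mathcal L(\mu)$.

Next, $\inf_s\Phi_h=b^2-2\psi(a,b)$, where
$$\psi(a,b)=\sup_{s\in[0,1]}\big[ah(s)+bs-sh(s)-\tfrac12s^2\big]$$
is finite and convex on $\mathbb R^2$. A minimizer $t$ in (4.1) satisfies $(h(t),t)\in\partial\psi(a,b)$. If $\mu$ has a density, then $\psi$ is differentiable $\mu$-a.e. Hence $t=U(a,b)$, where $U$ is the right derivative of $\psi$ in $b$.

By convexity, $U$ is nondecreasing in $b$. For $a\le a'$ and $b\le b'$, replacing two competitors $s,s'$ by their minimum and maximum shows that
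$$\psi(a',b)+\psi(a,b')\le\psi(a,b)+\psi(a',b').$$
So $U$ is nondecreasing in $a$ as well.

Finally, let $u_n=u(\alpha_n,f_n)$. Every weak limit of the laws of $(f,g,u_n)$ is feasible by (2.5), and optimal by Corollary 3.4. These laws therefore converge to the unique optimal plan. For continuous $\tilde U$ it follows that
$$\|u_n-\tilde U(f,g)\|_2\to\|U-\tilde U\|_{L^2(\mu)}.$$
Letting $\tilde U\to U$ in $L^2(\mu)$ completes the proof. ∎

**Remark 4.2.** Suppose that $u$ is attainable on a fixed mesh and the law of $(f,g,u)$ satisfies (4.1). Then $u$ is a global solution of the MPCC, by (2.6). The function $p=-h(u)$ satisfies $(\mathbb Kp)_i=0$ wherever $(\mathbb Ku)_i=0$. The second condition in (4.1) says that $\langle q_i,(\mathbb Kp)_i\rangle=0$ for all $i$, since these terms have one sign. The adjoint state in the S-stationarity system of [8, Section 3.1.2] obeys the same relations.

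### 4.1. Case with Elliptical Histogram

Let $\mu$ be uniform on a solid ellipse in $[0,1]^2$, with mean $(\bar a,\bar b)$. Write $\operatorname{sd}$ for the standard deviation, and define $\kappa\ge0$ by
$$1+2\kappa=\max\{1,\operatorname{sd}(2b-a)/\operatorname{sd}(a)\}.$$
For $h(t)=\kappa(t-\bar a)+\bar b-\bar a$, the minimizer of $\Phi_h$ is
$$t=\bar a+\frac{(b-\bar b)+\kappa(a-\bar a)}{1+2\kappa}.$$
Here $4\operatorname{Cov}(a-t,t)=\operatorname{Var}(a)-\operatorname{Var}(2t-a)\ge0$, with equality if $\kappa>0$.

Conditional means are affine for elliptical laws, so $E[a-t\mid t]$ is a nonnegative multiple of $t-\bar a$. This gives $t\in[0,1]$, (2.4) and (4.1). Hence
$$\mathcal L(\mu)=(\bar a-\bar b)^2+\tfrac14\big(\operatorname{sd}(2b-a)-\operatorname{sd}(a)\big)_+^2.$$

### 4.2. The Infinite-Dimensional Case

Consider the model of [8, Section 3.2] with a weight $0\le\alpha\in L^\infty(\Omega)$. Let $u^\varepsilon(\alpha,f)$ minimize over $H^1(\Omega)$ the energy
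$$\frac\varepsilon2\int_\Omega\|\nabla u\|^2+\frac12\int_\Omega(u-f)^2+\int_\Omega\alpha\|\nabla u\|.$$
Put $v^\varepsilon(f,g)=\inf_\alpha\|u^\varepsilon(\alpha,f)-g\|_2^2$.

**Theorem 4.3.** *For measurable $f,g:\Omega\to[0,1]$, we have $v^\varepsilon(f,g)\ge\mathcal L(\mu)$ for all $\varepsilon>0$, and $v^\varepsilon(f,g)\to\mathcal L(\mu)$ as $\varepsilon\to0$.*

*Proof.* The solution $u=u^\varepsilon(\alpha,f)$ has values in $[0,1]$. Let $h$ be nondecreasing and Lipschitz. For small $\tau>0$, replacing $u$ by $u-\tau h(u)$ does not increase $\|\nabla u\|$, so it cannot decrease the fidelity term. Hence $\int(f-u)h(u)\ge0$, which proves the lower bound.

For the upper bound, fix $\eta>0$. Take the sets $D_j$ and levels $t_j$ from the proof of Theorem 3.3, for $(f_n,g_n)$ with $n$ large. Lemma 3.1, applied on $\Omega$ with the datum $f$, gives a function $w$ equal to a constant $w_j$ on each $D_j$. Here $w_1\le\dots\le w_M$, the law of $(f,g,w)$ is feasible, and $\|w-g\|_2^2\le\mathcal L(\mu)+\eta$.

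Choose a smooth $r$, compactly supported in $\bigcup_j\operatorname{int}D_j$, such that $\|r-(f-w)\|_2\le\eta$ and $\int_{D_j}r=\int_{D_j}(f-w)$ for all $j$. Let $S_j$ be the integral of $r$ over $D_{j+1}\cup\dots\cup D_M$. It is nonnegative if $w_j<w_{j+1}$.

In a small rectangle around the midpoint of the upper side of the $j$-th contact cell, put
$$q^j=S_j\,\varphi(x_1)\chi(x_2)\,e_2.$$
Here $\varphi,\chi\ge0$ are smooth cutoffs, $\int\varphi=1$, and $\chi=1$ near that side. The function $r+\sum_j\operatorname{div}q^j$ has compact support and zero integral in each connected open set $\operatorname{int}D_j$. It therefore equals $-\operatorname{div}q^0$ for a smooth field $q^0$ compactly supported in these sets. Let $q=\sum_{j\ge0}q^j$ and $\alpha=\|q\|$.

A sufficiently fine mollification $\tilde w$ of $w$ satisfies $\|\tilde w-w\|_2\le\eta$ and $\langle q,\nabla\tilde w\rangle=\alpha\|\nabla\tilde w\|$. Since $-\operatorname{div}q=r$, the function $\tilde w$ minimizes the energy with $\varepsilon=0$ and datum $\tilde f=\tilde w+r$. Strong convexity gives
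$$\|u^\varepsilon(\alpha,\tilde f)-\tilde w\|_2^2\le\varepsilon\|\nabla\tilde w\|_2^2.$$
As $\|\tilde f-f\|_2\le2\eta$ and the solution map is nonexpansive,
$$\limsup_{\varepsilon\to0}\sqrt{v^\varepsilon(f,g)}\le\sqrt{\mathcal L(\mu)+\eta}+3\eta.$$
Let $\eta\to0$. ∎

## 5. General Training Sets

Now let $f=(f^1,\dots,f^N)$ and $g=(g^1,\dots,g^N)$ take values in $[0,1]^N$. All components are denoised with the same weight, and $v$ and $v^\varepsilon$ are defined with the summed loss. The histogram $\mu$ is a measure on $[0,1]^{2N}$.

The weight can no longer be eliminated. Instead, we show that a fine mesh can imitate a coarse one whose pixels are replaced by arbitrary sets.

**Lemma 5.1.** *Let $f\in L^\infty(\Omega;\mathbb R^N)$ and $w:G_m\to\mathbb R^N$. Let $(E_x)_{x\in G_m}$ be a measurable partition of $\Omega$, with null sets allowed, and put $R(x)=\int_{E_x}(f-w(x))$. Suppose that one weight $\beta\ge0$ satisfies $R^k\in\partial TV_\beta(w^k)$ for every $k$. Then there are weights $\alpha_n$ such that*
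$$u(\alpha_n,f_n)\to\sum_xw(x)1_{E_x}\quad\text{in }L^2.$$

*Proof.* Approximate each $E_x$ in measure by a nonempty finite union $E_x'$ of closed discs in $\Omega$, all discs being disjoint.

We first construct a point $P_i$ for each stencil of $G_m$, and compact connected sets $C_x$, with these properties:

- $C_x$ is the union of $E_x'$ and finitely many smooth arcs;
- the sets $C_x$ meet only at the points $P_i$;
- near $P_i$ only $C_i$, $C_{i+e_1}$ and $C_{i+e_2}$ are present, and they are segments leaving $P_i$ downwards, to the right and to the left, respectively.

To do so, draw $G_m$ in $\Omega$. Place $P_i$ inside the triangle of its stencil and join it to the three vertices. The prescribed directions have the correct cyclic order, so the arcs need not cross. To each vertex $x$, attach by short arcs one tiny disc for each disc of $E_x'$.

By the disc theorem [6, Chapter 8, Section 3], any two orientation-preserving embeddings of a finite disjoint union of closed discs into $\Omega$ differ by a diffeomorphism of $\Omega$. Choose a diffeomorphism that maps the tiny discs onto those of the sets $E_x'$ and is a translation near each $P_i$. The image of the drawing has the required properties.

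Fix $\rho>0$ so small that the discs $B(P_i,2\rho)$ are disjoint and contain only the three segments. Let $j=j(i)$ be a pixel of $G_n$ containing $P_i$. Assign to $x$ all stencils of $G_n$ based within distance $3/n$ of $C_x\setminus\bigcup_iB(P_i,\rho)$. In addition, for $1\le l\le\frac32\rho n$, assign the stencils based at
$$j-le_2,\qquad j+le_1,\qquad j+e_2-le_1$$
to $i$, $i+e_1$ and $i+e_2$, respectively. These three chains have no pixel in common, and they contain $j$, $j+e_1$ and $j+e_2$, respectively.

Let $D_x$ be the union of the stencils assigned to $x$. For large $n$, the sets $D_x$ are disjoint and connected through their stencils. Moreover, $|D_x\triangle E_x'|\to0$.

On $D_x$ put $\tilde w=w(x)$ and $\tilde f=f_n+c_x$, where the constant $c_x$ is chosen so that $\int_{D_x}(\tilde f-\tilde w)=R(x)$. Elsewhere put $\tilde w=\tilde f=f_n$. Write $R^k=\mathbb K^\star q^k$, where $q^k$ is a dual variable for $\beta$ and $w^k$. Give the stencil $j(i)$ the weight $n^2\beta_i$ and the dual values $n^2q_i^k$. These are admissible because $(\mathbb K\tilde w^k)_{j(i)}=(\mathbb Kw^k)_i$.

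The remaining residuals have zero sum on each $D_x$. As in (∗), they are balanced by dual values on the stencils assigned to $x$, where $\mathbb K\tilde w=0$. Give those stencils a weight larger than the norms of all these dual values, and give all other stencils the weight zero. Then $u(\alpha,\tilde f)=\tilde w$.

Let $n\to\infty$, and then $E_x'\to E_x$ in measure. If $|E_x|>0$, then $c_x\to0$. If $|E_x|=0$, then $R(x)=0$, so $c_x$ stays bounded while $|D_x|\to0$. Thus $\tilde f\to f$ and $\tilde w\to\sum_xw(x)1_{E_x}$ in $L^2$. Nonexpansiveness and a diagonal argument finish the proof. ∎

**Theorem 5.2.** *For each $N$ there is a convex, weakly continuous function $\mathcal V_N$ of the joint histogram such that $v(f_n,g_n)\to\mathcal V_N(\mu)$ for all measurable $f,g:\Omega\to[0,1]^N$. On every mesh, $v$ is at least $\mathcal V_N$ of the histogram of the data. Moreover, $\mathcal V_1=\mathcal L$.*

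*Proof.* Let $W_2$ be the quadratic Wasserstein distance, and define
$$\sqrt{\mathcal V_N(\mu)}=\inf\Big\{\sqrt{v(f',g')}+\sqrt2\,W_2(\mu,\mu')\Big\}.$$
The infimum runs over all data $(f',g')$ on all grids $G_m$, and $\mu'$ is their histogram. This function is continuous and satisfies the stated lower bound. Taking $(f',g')=(f_n,g_n)$ gives $\mathcal V_N(\mu)\le\liminf v(f_n,g_n)$.

For the opposite inequality, fix $(f',g')$ on $G_m$, a weight $\beta$ and $\eta>0$. Let $w=u(\beta,f')$. There is a partition of $\Omega$ into sets $E_x$ of area $m^{-2}$ such that the functions $\hat f=\sum_x f'(x)1_{E_x}$ and $\hat g=\sum_x g'(x)1_{E_x}$ satisfy
$$\|f-\hat f\|_2+\|g-\hat g\|_2\le\sqrt2\,W_2(\mu,\mu')+\eta.$$
To obtain it, approximate $(f,g)$ by a simple function and split its level sets according to an optimal coupling.

Apply Lemma 5.1 to $\hat f$, with the weight $m^{-2}\beta$. By nonexpansiveness,
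$$\limsup_n\sqrt{v(f_n,g_n)}\le\|w-g'\|_2+\sqrt2\,W_2(\mu,\mu')+\eta.$$
Taking infima proves the convergence.

For convexity, take two data sets on $G_n$ and tile $G_{2n}$ with two copies of each. Give weight zero to the stencils not contained in a single tile. The new histogram is the average of the two histograms, and the new value is at most the average of the two values. Letting $n\to\infty$ gives midpoint convexity, and continuity gives convexity. The last assertion is Corollary 3.4. ∎

For one pair, the discrete and the function space problems have the same limit. This fails for two pairs. The cause is the known failure of the coarea formula for this discretization (see, e.g., [4, 5]), which pixelwise weights can magnify to the scale of the image.

**Proposition 5.3.** *There are two piecewise constant training pairs such that $v(f_n,g_n)\to0$, while $v^\varepsilon(f,g)\ge1/1568$ for every $\varepsilon>0$.*

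*Proof.* The grid $G_2$ has one stencil. On its pixels $i$, $i+e_1$, $i+e_2$ take
$$f^1=(1,-16,12),\quad g^1=(0,-12,9),\qquad f^2=(1,6,12),\quad g^2=(6,6,7).$$
Let all four images vanish on the fourth pixel. With $\alpha=5$, $q^1=(-4,3)$ and $q^2=(0,5)$, we see that $g^k=u(\alpha,f^k)$ for $k=1,2$.

Rescale the intensities by $s\mapsto(s+16)/28$ and regard the images as functions on $\Omega$. The lower bound in Theorem 5.2 gives $\mathcal V_2(\mu)=0$.

On the other hand, $f^1\le f^2$. The function space solutions then satisfy $u^1\le u^2$: replacing them by their minimum and maximum does not increase the sum of the energies, and minimizers are unique. Since $g^1-g^2=\frac1{14}$ on a quarter of $\Omega$, the loss is at least $\frac14\cdot\frac12\cdot\frac1{196}$. ∎

### 5.1. Case with Anisotropic Total Variation

The general model of [8] also contains the anisotropic regularizer, in which the absolute value of each component of $(\mathbb Ku)_i$ has its own weight. Lemma 5.1 and the convergence and continuity statements of Theorem 5.2 hold for it with the same proofs. For two pairs, the limit is again an explicit linear program.

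Let $\mathcal H$ be the cone of continuous maps $H:[0,1]^2\to\mathbb R^2$ such that
$$H_k(t+se_k)-H_k(t)\ge|H_l(t+se_k)-H_l(t)|\qquad\text{for }s>0,\ \{k,l\}=\{1,2\}.\tag{5.1}$$

**Theorem 5.4.** *For the anisotropic regularizer and $N=2$,*
$$\lim_nv(f_n,g_n)=\min\Big\{\int\|t-b\|^2d\pi:\ \int\langle a-t,H(t)\rangle\,d\pi\ge0\ \ \forall H\in\mathcal H\Big\},$$
*where $\pi$ ranges over the laws of $(a,b,t)\in[0,1]^6$ with $(a,b)$-marginal $\mu$.*

*Proof.* Consider a pair of lower-level solutions and an edge with weight $\alpha$, end values $t,t'$ and dual values $q^k\in\alpha\,\partial|\cdot|(t_k'-t_k)$. Move from $t$ to $t'$ one coordinate at a time. By (5.1), a nonzero step in the $k$-th coordinate changes $\langle q,H\rangle$ by at least $\alpha|\Delta H_k|-\alpha|\Delta H_l|\ge0$. Summing over the edges gives $\int\langle f_n-u,H(u)\rangle\ge0$. Passing to weak limits of the laws proves the inequality "$\ge$".

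Conversely, let $\pi$ be feasible. Place a square grid of mesh $1/M$ on the space of values $[0,1]^2$, with nodes $w(x)$ and bilinear hat functions $\phi_x$. Put
$$R(x)=\int\phi_x(t)(a-t)\,d\pi.$$
If a grid function $H$ satisfies (5.1) along the grid edges, its bilinear interpolant belongs to $\mathcal H$. Hence $\sum_x\langle R(x),H(x)\rangle\ge0$. By Farkas' lemma, $R$ is a nonnegative combination of the functions
$$(1_{\{x+e_k\}}-1_{\{x\}})(e_k\pm e_l).$$

Let $\beta$ on the edge from $x$ to $x+e_k$ be the sum of its two coefficients. The corresponding flux satisfies $q^k=\beta$ and $|q^l|\le\beta$. Along this edge $w^k$ increases and $w^l$ is constant. Thus $R^k\in\partial TV_\beta(w^k)$ for both $k$. Here we regard the grid of values as part of a larger $G_m$, with zero weights and empty sets $E_x$ elsewhere.

Since the limit depends only on $\mu$, we may choose the data conveniently. Realize on $\Omega$ random variables $(f,g,t,X)$ such that $(f,g,t)$ has law $\pi$ and, conditionally on these, $X=x$ has probability $\phi_x(t)$. Lemma 5.1 applies to $\hat f=f-t+w(X)$ and $E_x=\{X=x\}$. As $\|w(X)-t\|\le\sqrt2/M$, nonexpansiveness gives
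$$\lim_n\sqrt{v(f_n,g_n)}\le\|t-g\|_2+2\sqrt2/M.$$
Let $M\to\infty$. ∎

## 6. Conclusions and Perspectives

We have shown that the optimal value of the bilevel total variation MPCC with one weight per pixel converges to a convex function of the joint histogram. For one training pair, and for two pairs in the anisotropic case, we identified this function as an explicit linear program. The weights in our constructions use thin rigid channels to join distant parts of the image. If the optimal loss is to reflect image geometry at high resolution, the weights must be restricted or penalized.

Three questions remain open. The best exponent in Theorem 3.3 lies between $2/5$ and $2/3$, and we have not determined it. We have no explicit constraints describing $\mathcal V_N$ for the isotropic regularizer with $N\ge2$. Finally, the upper bound in Theorem 3.3 is informative only when the mesh resolves the data. For noise that is independent from pixel to pixel, the lower bound (2.6) still holds, but the limit is not identified here.
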